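# Mind the spread: sharp implicit bias for linear networks at every initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunin et al. (2024) showed that gradient flow on a linear network with one hidden neuron selects the interpolator minimizing an explicit function of the predictor, provided the predictor never vanishes. We extend this theorem to two-layer networks of every width and every initialization. The same function describes the limit, up to an error controlled by one number $\varepsilon$ computed from the spectrum of the conserved imbalance matrix. The error is at most $5\varepsilon$ on every dataset. In input dimension at least three, this is optimal up to an absolute constant at every initialization, because repeating a training sample can move the limit by a comparable amount. As a consequence, we determine exactly which two-layer linear networks have an implicit regularizer, for any number of outputs. We also prove a data-independent error bound for deep networks of arbitrary widths and initializations.

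## 1 Introduction

When many predictors fit the training data, the optimizer chooses among them. A common way to describe its choice is through an *implicit regularizer*, a function fixed before the data are seen whose minimizer over the interpolators is the trained model. For fully connected linear networks, two kinds of results are available.

**Exact regularizers.** Azulay et al. [1] found the regularizer of a single hidden neuron with nonnegative imbalance, and of a wide network with zero imbalance. Kunin et al. [2, Theorem 3.1] treated a single neuron with imbalance of either sign, along trajectories that avoid the zero predictor. These results cover only a measure zero set of initializations once there are two hidden neurons.

**Limiting regimes.** The minimum norm interpolator is obtained at vanishing initialization scale [1, 3], and approximately at large width with random weights [4]. These results leave open what a general network selects, and whether any regularizer describes its choice.

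**Our contributions.** In Section 3 we remove the nonvanishing hypothesis from the single-neuron theorem. Section 4 contains the main results. Theorem 4.1 extends the single-neuron regularizer to all widths and initializations, with an explicit error that does not depend on the data. Theorem 4.2 gives a matching lower bound at each initialization, valid against every possible regularizer. Corollary 4.3 and Theorem 4.4 then classify the two-layer networks with an exact regularizer. In Section 5 we replace the vanishing-imbalance limit that [2] takes for deep networks by a bound valid at every initialization.

**Notation.** The data are $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. A network with parameters $\theta$ computes $x\mapsto\beta(\theta)^\top x$ and follows gradient flow on $\mathcal L=\frac12\|X\beta-y\|^2$. A subscript $0$ marks initial values. With $c$ outputs, $\beta$ and the labels have $c$ columns; we take $c=1$ unless stated otherwise. Norms are Euclidean or spectral unless marked $F$. We write $P$ for the orthogonal projection onto $\ker X$, and $\beta_*=X^+y$.

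An initialization *has an implicit regularizer* $Q$ if, on every dataset for which the flow converges to an interpolator, $\beta(\infty)$ is the unique minimizer of $Q$ among the interpolators. The function $Q$ may depend arbitrarily on $\theta_0$ and need not be convex or continuous.

We use unit learning rates. For two layers this loses nothing. Rates $\eta_a,\eta_w$ are removed by multiplying the second layer by $(\eta_w/\eta_a)^{1/4}$, dividing the first layer by the same factor, and rescaling time.

## 2 Related Work

**Linear networks.** Differences between Gram matrices of adjacent layers are conserved by gradient flow [5, 6]. Isotropic imbalance permits exact solutions for whitened data [7, 8], and Marcotte et al. [9] study when the predictor obeys a closed equation. Min et al. [4] bound convergence rates using gaps and spreads in the spectrum of an imbalance matrix. Our $\varepsilon$ is a related spread, which we show controls the choice of limit.

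**Implicit bias.** The exact results in [1, 2] use time-warped mirror flows. Vega et al. [10] prove well-posedness and convergence for such flows, and give the limit in closed form for exactly balanced two-layer networks. Min et al. [4] identify an invariant set leading to the minimum norm solution, and bound the distance to that solution for wide random networks. Like [3, 4], we use that the first layer is frozen on $\ker X$. Our upper bounds require no mirror flow, randomness or convergence rate.

**Impossibility results.** Vardi and Shamir [11] rule out nontrivial regularizers for a ReLU neuron, and Razin and Cohen [12] rule out norms for matrix factorization. Our obstruction occurs in ordinary linear regression with two distinct samples. It contrasts with directly parameterized linear models, whose limit is unchanged by reweighting the samples [13].

**Alignment.** Our lower bound adapts the idea that a small initialization leaves the origin along the most unstable direction [14, 15]. Our deep bound builds on the observation of Ji and Telgarsky [16] that conservation forces the layers to be nearly rank one and aligned.

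## 3 A Minimal Model with Sign Changes

For $\delta\in\mathbb R$, define

$$
\alpha_\delta(\beta)=\sqrt{\frac{\delta+\sqrt{\delta^2+4\|\beta\|^2}}{2}},\qquad 
\Phi_\delta=\tfrac23\alpha_\delta^3-\delta\alpha_\delta,\qquad 
u_\delta(\beta)=\nabla\Phi_\delta(\beta)=\frac{\beta}{\alpha_\delta(\beta)},
$$

with $u_\delta(0)=0$ when $\delta\ge0$. Up to a factor $\sqrt2$, the objective in [2, Theorem 3.1] is

$$
Q_\delta(\beta)=\Phi_\delta(\beta)-u_\delta(\beta_0)^\top\beta .
$$

That theorem concerns $\beta=aw$, with $a\in\mathbb R$ and conserved quantity $\delta=a^2-\|w\|^2$. It states that an interpolating limit minimizes $Q_\delta$ if $\beta(t)\neq0$ for all $t$. Its authors suggest that $a$ changes sign at most once for general data [2, Appendix A.4]. This holds, and it settles the remaining trajectories.

**Proposition 3.1.** *On a nonstationary trajectory of a single neuron, $\beta(t)$ vanishes at most once. Let $\varsigma$ be the eventual sign of $a(t)$. If $X\beta(\infty)=y\ne0$, then*

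$$
\beta(\infty)=\operatorname*{argmin}_{X\beta=y}\ \big[\Phi_\delta(\beta)-\varsigma\,w_0^\top\beta\big]
=\beta_*+\varsigma\,\alpha_{\delta+\|Pw_0\|^2}(\beta_*)\,Pw_0 .
$$

The proof (Appendix A) uses only that $u_\delta(\beta)=\operatorname{sgn}(a)\,w$ and that $Pw$ is constant. For wider networks we therefore ask how far $Pu_\delta(\beta)$ can drift.

## 4 Wide Linear Networks

Let $\beta=W^\top a$, with $W\in\mathbb R^{h\times d}$ and $a\in\mathbb R^h$. The conserved matrix $\Delta=aa^\top-WW^\top$ has at most one positive eigenvalue and at most $d$ negative ones. Let $\mu$ be the positive eigenvalue, or $0$ if there is none. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the magnitudes of the negative eigenvalues, padded with zeros. Define

$$
\delta_+=\mu+\lambda_1,\qquad \delta_-=\mu+\lambda_d,\qquad \varepsilon=\sqrt{\delta_+}-\sqrt{\delta_-}.
$$

We call $\varepsilon$ the *spread* of the initialization. All results in this section are proved in Appendix B.

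**Theorem 4.1** (Extending Theorem 3.1 in [2]). *Take any width, any initialization and any $\delta\in[\delta_-,\delta_+]$. For every dataset and every $t\ge0$,*

$$
\big\|P\big(u_\delta(\beta(t))-u_\delta(\beta_0)\big)\big\|\le5\varepsilon. \tag{1}
$$

*If the flow converges to an interpolator, there is a vector $e\in\ker X$ with $\|e\|\le5\varepsilon$ such that*

$$
\beta(\infty)=\operatorname*{argmin}_{X\beta=y}\ \big[Q_\delta(\beta)-e^\top\beta\big]. \tag{2}
$$

*Moreover, the interpolator $\beta^Q$ that minimizes $Q_\delta$ satisfies*

$$
\|\beta(\infty)-\beta^Q\|\le10\,\varepsilon\left(\sqrt{\|\beta_*\|}+\sqrt{\|\beta_0\|}+6\sqrt{\delta_+}\right). \tag{3}
$$

The bound (1) is independent of the labels, the conditioning of $X$ and the training time. Its constant is independent of all dimensions. The next theorem shows that an error of this order is unavoidable.

**Theorem 4.2** (Matching lower bound). *Let $d\ge3$, take any initialization with $\varepsilon>0$, and fix $\varepsilon'<\varepsilon$ and $\delta\in[\delta_-,\delta_+]$. There are linearly independent unit vectors $x_1,x_2$ and an integer $k\ge1$ such that the following holds for all large $N$.*

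*For $i=1,2$, let dataset $i$ consist of $k$ copies of $(x_i,N)$ and one copy of $(x_{3-i},N)$. Both flows converge to interpolators $\beta^{(1)},\beta^{(2)}$, and*

$$
\big\|P\big(u_\delta(\beta^{(1)})-u_\delta(\beta^{(2)})\big)\big\|>\varepsilon',\qquad 
\|\beta^{(1)}-\beta^{(2)}\|>\varepsilon'\sqrt{\|\beta_*\|}.
$$

The two datasets have the same interpolators. Any prediction based on the initialization and the set of interpolators therefore errs by more than $\frac12\varepsilon'\sqrt{\|\beta_*\|}$ on one of them. So for large labels, no regularizer improves on (3) by more than an absolute constant. Likewise, at every initialization, the supremum of the left side of (1) over datasets and times lies between $\varepsilon/2$ and $5\varepsilon$.

**Corollary 4.3.** *Let $d\ge3$. An initialization has an implicit regularizer if and only if $\Delta\succeq0$ or $\Delta$ has a negative eigenvalue of multiplicity $d$. In that case $Q_\delta$ is one, with $\delta=\mu+\lambda_1$. For $h\ge2$, these initializations form a set of measure zero.*

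We can read these results in the three regimes named in [2].

***Upstream.*** If $\|a_0\|>\|W_0\|$, then $\varepsilon\le\|W_0\|^2\big/\big(2\sqrt{\|a_0\|^2-\|W_0\|^2}\big)$. As $a_0$ is scaled up, the error tends to zero while $u_\delta(\beta_0)$ tends to $W_0^\top a_0/\|a_0\|$. The regularizer, including its linear term, becomes exact for any fixed $W_0$.

***Balanced.*** We always have $\varepsilon\le\sqrt{\|\Delta\|}$. The exact result at $\Delta=0$ [1, 10] is thus stable under perturbation, uniformly over datasets.

***Downstream.*** If $a_0=0$, then $\varepsilon=\sigma_1(W_0)-\sigma_d(W_0)$, where the singular values are padded with zeros. A square network with $\Delta=-\lambda I_d$ has exactly the bias of an *upstream* neuron with $\delta=\lambda$. A single downstream neuron with $d\ge3$ has no regularizer, so the data-dependent sign in Proposition 3.1 cannot be eliminated.

**Multiple outputs.** Now let $\beta=W^\top A$ with $A\in\mathbb R^{h\times c}$. For isotropic imbalance, [2, Appendix B.1] derives a mirror flow for the singular values of $\beta$ but does not obtain a regularizer from it. In general there is none to obtain.

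**Theorem 4.4.** *Let $d\ge3$ and $c\ge2$. An initialization has an implicit regularizer if and only if $\beta_0=0$ and $W_0^\top W_0=\lambda I_d$ for some $\lambda\ge0$. In that case $\|\beta\|_F$ is one.*

Sufficiency is an instance of the invariant set of [4]. The new part is necessity.

## 5 Deep Linear Networks

Let $\beta=W_1^\top\cdots W_L^\top a$, with arbitrary hidden widths, and put $W_{L+1}=a^\top$. The matrices $\Delta_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are conserved for $1\le l\le L$ [5, 6]. Define

$$
D=\sum_{l=1}^L\|\Delta_l\|,\qquad \Phi(\beta)=\tfrac{L+1}{L+2}\|\beta\|^{\frac{L+2}{L+1}}.
$$

This potential was identified in [2, Appendix B.2] for square isotropic networks in the limit of zero imbalance. The following results are proved in Appendix C.

**Theorem 5.1.** *For every initialization, dataset and time,*

$$
\big\|P\big(\nabla\Phi(\beta(t))-\nabla\Phi(\beta_0)\big)\big\|\le4\sqrt D .
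$$

*Hence an interpolating limit minimizes $\Phi(\beta)-(\nabla\Phi(\beta_0)+e)^\top\beta$ among the interpolators, for some $\|e\|\le4\sqrt D$. For $d\ge3$, at no depth can the constant $4$ be replaced by a number smaller than $1$.*

For isotropic networks, a different potential is exact at every imbalance.

**Theorem 5.2.** *Suppose all hidden widths equal $d\ge2$ and $\Delta_l=\delta_lI_d$. Then $\kappa_l=-\sum_{j\ge l}\delta_j$ is nonnegative. Let $\omega(b)\ge0$ solve $\omega^2\prod_{l=1}^L(\omega^2+\kappa_l)=b^2$, and set $\Phi_\kappa(\beta)=\int_0^{\|\beta\|}\omega(b)\,db$. Then $\Phi_\kappa(\beta)-\nabla\Phi_\kappa(\beta_0)^\top\beta$ is an implicit regularizer.*

## 6 Conclusion

In the worst case over datasets, the single-neuron regularizer describes every scalar-output two-layer linear network with $d\ge3$ up to an error of optimal order. The spread of the conserved spectrum measures this error, and an exact regularizer exists precisely when the spread vanishes.

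**Limitations.** We have not optimized the constants. The lower bounds require $d\ge3$. The deep bound is optimal over initializations, but not at each one. All results concern gradient flow.

**Future work.** It remains to find the analogue of the spread for deep networks, and a quantitative form of Theorem 4.4.

## References

[1] S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson, D. Soudry. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. ICML, 2021.

[2] D. Kunin, A. Raventós, C. Dominé, F. Chen, D. Klindt, A. Saxe, S. Ganguli. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. NeurIPS, 2024. arXiv:2406.06158.

[3] C. Yun, S. Krishnan, H. Mobahi. A unifying view on implicit bias in training linear neural networks. ICLR, 2021.

[4] H. Min, S. Tarmoun, R. Vidal, E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351.

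[5] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[6] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[7] S. Tarmoun, G. França, B. Haeffele, R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. ICML, 2021.

[8] C. Dominé et al. From lazy to rich: Exact learning dynamics in deep linear networks. ICLR, 2025.

[9] S. Marcotte, G. Peyré, R. Gribonval. Intrinsic training dynamics of deep neural networks. ICLR, 2026.

[10] C. Vega, C. Molinari, L. Rosasco, S. Villa. Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040.

[11] G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.

[12] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.

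[13] R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. arXiv:2201.12293.

[14] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR, 2021.

[15] A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.

[16] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.

[17] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

## A Single-Neuron Linear Network

### A.1 Properties of the potential

**Lemma A.1.** *The function $\Phi_\delta$ is strictly convex, with gradient $u_\delta$ wherever $\beta\ne0$ or $\delta\ge0$.*

1. *For $\delta\ge0$, we have $\|u_\delta(\beta)\|^2\le\|\beta\|\le\alpha_\delta(\beta)^2$, and $u_\delta(\beta)$ is jointly continuous in $(\delta,\beta)$. At $\beta\neq0$ its Jacobian has norm at most $1/\alpha_\delta(\beta)$.*
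2. *Suppose $X\beta=y$ and $Pu_\delta(\beta)=Pb$. Then $\beta$ is the unique minimizer of $\Phi_\delta(\cdot)-b^\top(\cdot)$ among the interpolators, and*

$$
\beta=\beta_*+\alpha_{\delta+\|Pb\|^2}(\beta_*)\,Pb. \tag{4}
$$

*Proof.* Write $\alpha=\alpha_\delta(\beta)$, so that $\|\beta\|^2=\alpha^2(\alpha^2-\delta)$. Differentiating gives $d\Phi_\delta/d\|\beta\|=\|\beta\|/\alpha=\sqrt{\alpha^2-\delta}$. This is nonnegative and strictly increasing in $\|\beta\|$, which gives strict convexity and the gradient formula.

For $\delta\ge0$, the inequalities and continuity follow from the definitions. The Jacobian of $u_\delta$ has tangential eigenvalue $1/\alpha$ and radial eigenvalue $1/(\alpha+\|u_\delta\|^2/\alpha)$.

In part 2, the hypothesis is the first-order condition of a strictly convex problem. It gives $\beta=\beta_*+\alpha Pb$, and hence $\alpha^4-(\delta+\|Pb\|^2)\alpha^2=\|\beta_*\|^2$. If $\alpha>0$, solving for $\alpha$ gives (4). If $\alpha=0$, then $\beta=\beta_*=Pb=0$. ∎

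### A.2 Proving Proposition 3.1

On a nonstationary trajectory the gradient never vanishes, by uniqueness of ODE solutions. The loss is therefore strictly decreasing. It equals $\frac12\|y\|^2$ whenever $\beta=0$, so this happens at most once.

When $\beta\ne0$, the identity $a^4-\delta a^2=\|\beta\|^2$ gives $\alpha_\delta(\beta)=|a|$, so $u_\delta(\beta)=\operatorname{sgn}(a)w$. Since $\dot w=aX^\top(y-X\beta)$, the vector $Pw$ is constant. Thus $Pu_\delta(\beta(\infty))=\varsigma Pw_0$, and Lemma A.1 applies. ∎

## B Wide Linear Networks

### B.1 A Lorentz normal form

Index $\mathbb R^{1+d}$ by $0,\dots,d$. Put $\Theta=[\,a\ \ W\,]$, $J=\operatorname{diag}(1,-I_d)$ and $r=X^\top(y-X\beta)$. Then $\Delta=\Theta J\Theta^\top$, and the flow is

$$
\dot\Theta=\Theta B,\qquad B=\begin{pmatrix}0&r^\top\\ r&0\end{pmatrix}.
$$

Let $\mathcal G=\{g:gJg^\top=J,\ g_{00}>0\}$ be the orthochronous Lorentz group. Let $\dot g=gB$ with $g(0)=I$. Since $BJ+JB=0$, and $B(0,z)=0$ for $z\in\ker X$, we have

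$$
\Theta(t)=\Theta_0\,g(t),\qquad g(t)\in\mathcal G,\qquad g(t)(0,z)=(0,z)\quad\text{for } z\in\ker X. \tag{5}
$$

Call the initialization *regular* if $a_0=0$, or if $a_0+W_0x\ne0$ for every unit vector $x$. Otherwise call it *singular*. Let $S=\operatorname{diag}(\mu+\lambda_1,\dots,\mu+\lambda_d)$.

**Lemma B.1.** *For a regular initialization there is $\Gamma_0\in\mathcal G$ such that*

$$
\Theta_0^\top\Theta_0=\mu J+\Gamma_0^\top\operatorname{diag}(0,S)\,\Gamma_0. \tag{6}
$$

*For a singular initialization, with $a_0+W_0x_0=0$ and $\|x_0\|=1$, we have $\mu=\lambda_d=0$ and $\varepsilon=\|W_0(I-x_0x_0^\top)\|$.*

*Proof.* In the regular case, $\|\Theta_0\xi\|^2$ attains its minimum on the hyperboloid $\{\xi^\top J\xi=1,\ \xi_0>0\}$. If $a_0=0$, it does so at $e_0$. Otherwise write $\xi=\xi_0(1,x)$. As $\xi\to\infty$ we have $\|x\|\to1$, so $\|\Theta_0\xi\|=\xi_0\|a_0+W_0x\|\to\infty$.

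Choose $K\in\mathcal G$ mapping $e_0$ to a minimizer. By the first-order condition, column $0$ of $\Theta_0K$ is orthogonal to the other columns. Multiplying $K$ on the right by a suitable $\operatorname{diag}(1,O)$, with $O$ orthogonal, makes all columns orthogonal and sorts the last $d$ by norm.

Since $\Delta=(\Theta_0K)J(\Theta_0K)^\top$, the squared column norms are $\mu,\lambda_1,\dots,\lambda_d$. Thus $K^\top\Theta_0^\top\Theta_0K=\mu J+\operatorname{diag}(0,S)$, and we take $\Gamma_0=K^{-1}$.

In the singular case, $\Delta=-W_0(I-x_0x_0^\top)W_0^\top$ is negative semidefinite with rank less than $d$. This gives the claim. ∎

### B.2 Proving Theorem 4.1

Fix a unit vector $z\in\ker X$. We prove that

$$
|z^\top u_\delta(\beta)-z^\top u_\delta(\beta_0)|\le5\varepsilon \tag{7}
$$

for the predictor $\beta$ of $\Theta_0g$, whenever $g\in\mathcal G$ fixes $(0,z)$. By (5), this implies (1).

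We may assume that $\Theta_0$ has full column rank. Otherwise, append the rows of $\eta I_{d+1}$ and let $\eta\to0$ with $g$ fixed. The quantities $\beta,\beta_0,\delta_\pm$ converge, admissible values of $\delta$ can be chosen to converge, and (7) passes to the limit by Lemma A.1. With full column rank, (6) holds and $\delta_->0$.

**A Lipschitz bound.** For a unit vector $m$, put $\rho=m^\top Sm$ and $\nu=Sm-\rho m$, so that $\nu\perp m$. From $(\delta_+I-S)(S-\delta_-I)\succeq0$ we get the standard variance bound $\|\nu\|^2\le(\delta_+-\rho)(\rho-\delta_-)$. Hence

$$
\frac{\|\nu\|^2}{\rho}\le\delta_++\delta_--\rho-\frac{\delta_+\delta_-}{\rho}\le\varepsilon^2. \tag{8}
$$

The even function $\varphi(m)=\sqrt{m^\top Sm}$ has spherical gradient $\nu/\sqrt\rho$. It is therefore $\varepsilon$-Lipschitz in the angle between lines.

**Hyperbolic coordinates.** Like every element of $\mathcal G$, the matrix $\Gamma=\Gamma_0g$ factors as

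$$
\Gamma=\begin{pmatrix}\cosh s&\sinh s\;m^\top\\ \sinh s\;m&I+(\cosh s-1)mm^\top\end{pmatrix}\begin{pmatrix}1&0\\0&O\end{pmatrix},
$$

with $s\ge0$, $\|m\|=1$ and $O$ orthogonal. The predictor is the lower left block of the Gram matrix $\mu J+\Gamma^\top\operatorname{diag}(0,S)\Gamma$. Thus

$$
O\beta=\beta'+\sinh s\;\nu,\qquad \beta'=\rho\sinh s\cosh s\;m .
$$

Substitution gives $\alpha_\rho(\beta')=\sqrt\rho\cosh s$ and $u_\rho(\beta')=\sqrt\rho\sinh s\;m$. We now compare $z^\top u_\delta(\beta)$ with a constant in three steps.

**Removing $\nu$.** Suppose $s>0$. Since $\nu\perp\beta'$, every point of the segment from $\beta'$ to $O\beta$ satisfies $\alpha_\delta^2\ge\|\beta'\|\ge\rho\sinh^2s$. Lemma A.1 and (8) give

$$
\|u_\delta(O\beta)-u_\delta(\beta')\|\le\frac{\sinh s\,\|\nu\|}{\sqrt\rho\,\sinh s}\le\varepsilon. \tag{9}
$$

For $s=0$ the left side is zero.

**Replacing $\delta$ by $\rho$.** For $\beta'\ne0$, the number $f(\sigma)=\|u_{\sigma^2}(\beta')\|$ solves $f^4+\sigma^2f^2=\|\beta'\|^2$. Hence $|f'|=\sigma f/(2f^2+\sigma^2)\le1/(2\sqrt2)$. Both $\delta$ and $\rho$ lie in $[\delta_-,\delta_+]$, so

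$$
\|u_\delta(\beta')-u_\rho(\beta')\|\le\frac{\varepsilon}{2\sqrt2}. \tag{10}
$$

This is trivial for $\beta'=0$.

**Using the frozen direction.** The vector $(p_0,p)=\Gamma(0,z)=\Gamma_0(0,z)$ does not depend on $g$, and $\|p\|^2=1+p_0^2$. Write $Oz=z_\parallel m+z_\perp$ with $z_\perp\perp m$. Then

$$
p_0=z_\parallel\sinh s,\qquad p=z_\parallel\cosh s\;m+z_\perp,\qquad (Oz)^\top u_\rho(\beta')=p_0\,\varphi(m).
$$

If $p_0\ne0$, the angle $\vartheta$ between the lines through $m$ and $p$ satisfies

$$
\vartheta\le\tan\vartheta=\frac{\|z_\perp\|}{|z_\parallel|\cosh s}\le\frac1{|p_0|}.
$$

Therefore, for every value of $p_0$,

$$
\big|p_0\varphi(m)-p_0\varphi(p/\|p\|)\big|\le\varepsilon. \tag{11}
$$

Since $z^\top u_\delta(\beta)=(Oz)^\top u_\delta(O\beta)$, adding (9), (10) and (11) gives

$$
\big|z^\top u_\delta(\beta)-p_0\varphi(p/\|p\|)\big|\le\Big(2+\tfrac1{2\sqrt2}\Big)\varepsilon\le\tfrac52\varepsilon .
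$$

Applying this to $g$ and to the identity proves (7).

**The limit.** Set $e=P(u_\delta(\beta(\infty))-u_\delta(\beta_0))$. Then (2) follows from (1) and Lemma A.1.

By (4), the points $\beta^Q$ and $\beta(\infty)$ are the images of $Pu_\delta(\beta_0)$ and $Pu_\delta(\beta_0)+e$ under the map $b\mapsto\beta_*+\alpha b$, where $\alpha=\alpha_{\delta+\|b\|^2}(\beta_*)$. Since $\alpha^2\ge\delta+\|b\|^2$, for $b\neq0$ we have

$$
0\le\frac{d\alpha}{d\|b\|}=\frac{\alpha\|b\|}{2\alpha^2-\delta-\|b\|^2}\le1 .
$$

The Jacobian of the map thus has norm at most $2\alpha\le2(\sqrt{\|\beta_*\|}+\sqrt\delta+\|b\|)$. On the segment joining the two arguments, $\|b\|\le\sqrt{\|\beta_0\|}+5\varepsilon$. As $\sqrt\delta$ and $\varepsilon$ are at most $\sqrt{\delta_+}$, this proves (3). ∎

### B.3 The limit for large labels

We allow $c\ge1$ outputs here, so that the lemma also serves for Theorem 4.4. A hat denotes normalization to unit length.

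**Lemma B.2.** *Fix $(A_0,W_0)$, a matrix $X$, a nonzero $y\in\operatorname{range}X$ and a unit vector $v\in\mathbb R^c$. Put $x=X^\top y/\|X^\top y\|$, and suppose $q=A_0v+W_0x\ne0$. With labels $Nyv^\top$, the flow converges to an interpolator for all large $N$, and*

$$
\lim_{N\to\infty}\frac{P\beta(\infty)v}{\sqrt{N\|X^+y\|}}=PW_0^\top\hat q .
$$

*Proof.* Constants $C$ depend only on the fixed objects, and $N\ge1$. Put $a=Av$, $A'=A(I-vv^\top)$ and $r=X^\top(Ny-X\beta v)$. The flow is

$$
\dot a=Wr,\qquad \dot A'=-WX^\top XW^\top A',\qquad \dot W=ar^\top-A'A'^\top WX^\top X .
$$

**Uniform bounds.** The norm $\|A'\|_F$ is nonincreasing, while $WP$ and $aa^\top+A'A'^\top-WW^\top$ are constant. Hence $WW^\top$ and $W(I-P)W^\top$ both differ from $aa^\top$ by at most $C$. In particular, $\|(I-P)\beta v\|^2$ differs from $\|a\|^4$ by at most $C\|a\|^2$. It follows that

$$
\|(I-\hat a\hat a^\top)W\|\le C,\qquad \|W\|\le\|a\|+C,\qquad \big|\,\|(I-P)\beta v\|-\|a\|^2\big|\le C. \tag{12}
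$$

The loss never exceeds its initial value, which is at most $CN^2$. So $\|a\|^2\le CN$, and $\theta/\sqrt N$ stays in a fixed closed ball.

We measure progress by the nondecreasing quantity

$$
E=\frac{N^2\|y\|^2-2\mathcal L}{2N\|X^\top y\|}=x^\top\beta v-\frac{\|X\beta\|_F^2}{2N\|X^\top y\|}\le\|a\|^2+C .
$$

**Phase I: escape.** In the time $\tau=N\|X^\top y\|t$, the vector field converges as $N\to\infty$ to that of the linear system $da/d\tau=Wx$, $dW/d\tau=ax^\top$, $dA'/d\tau=0$. By continuous dependence, at a fixed time $\tau=T$,

$$
a\to a_T=\cosh T\,a_0+\sinh T\,W_0x,\qquad 
E\to E_T=\tfrac14\big(e^{2T}\|q\|^2-e^{-2T}\|a_0-W_0x\|^2\big).
$$

As $T\to\infty$, we have $\hat a_T\to\hat q$ and $E_T\to\infty$. Take $T$ large, and then $N$ large. From time $T$ onward, $\|a\|^2\ge E/2\ge E_T/4\ge1$.

**Phase II: growth.** Fix a small $\eta>0$, and consider the times after $T$ at which $\mathcal L\ge\eta N^2$. We have

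$$
2\mathcal L=\|Ny-X\beta v\|^2+\|XW^\top A'\|_F^2,
$$

and the last term is at most $CN$. Since $Ny-X\beta v\in\operatorname{range}X$, it follows that $\|r\|\ge\sqrt\eta\,N/C$ for large $N$. Consequently, for large $N$,

$$
\|\dot W^\top\hat a\|\ge\|a\|(\|r\|-C)\ge\tfrac12\|a\|\|r\| .
$$

Using $-\dot{\mathcal L}\ge\|\dot W^\top\hat a\|^2$, we obtain $\dot E\ge\sqrt\eta\,\|a\|^2\|r\|/C$. As $E$ is bounded, this phase ends in finite time. During it, (12) gives

$$
\Big\|\frac{d\hat a}{dt}\Big\|\le\frac{C\|r\|}{\|a\|}\le\frac{C\dot E}{\sqrt\eta\,E^{3/2}} .
$$

So $\hat a$ moves by at most $C(\eta E_T)^{-1/2}$ in this phase.

**Phase III: convergence.** Up to a rescaling of time, $\theta/\sqrt N$ follows gradient flow on the fixed polynomial loss $\ell$ with labels $yv^\top$, and $\ell=\mathcal L/N^2$.

The Łojasiewicz inequality [17] states that near each zero of a real analytic function $\ell$, one has $\|\nabla\ell\|\ge|\ell|^\gamma/C$ for some $C$ and some $\gamma\in(0,1)$. By compactness, one choice of constants works on the part of our ball where $\ell\le\eta_0$, for some $\eta_0>0$.

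Take $\eta\le\eta_0$. After Phase II we have $\dot\ell\le-\ell^{2\gamma}/C^2$, so $\ell\to0$. The remaining path length of $\theta/\sqrt N$ is at most $C\int_0^\eta\ell^{-\gamma}d\ell\le C\eta^{1-\gamma}$. Thus the flow converges to an interpolator.

By (12), $\|a(\infty)\|^2=N\|X^+y\|+O(1)$. So the directions $\hat a$ at the two ends of this phase differ by at most $C\eta^{1-\gamma}$. Combining the phases,

$$
\limsup_{N\to\infty}\|\hat a(\infty)-\hat q\|\le\|\hat a_T-\hat q\|+C(\eta E_T)^{-1/2}+C\eta^{1-\gamma}.
$$

Let $T\to\infty$ and then $\eta\to0$. The lemma follows because $P\beta v=PW_0^\top a$. ∎

### B.4 Finding two inputs that disagree

Put $q(x)=a_0+W_0x$. Where $q(x)\ne0$, define $F_z(x)=z^\top W_0^\top q(x)/\|q(x)\|$.

**Lemma B.3.** *Let $d\ge3$ and $0\le\varepsilon'<\varepsilon$. There are a unit vector $z$ and linearly independent unit vectors $x_1,x_2\perp z$ with $|F_z(x_1)-F_z(x_2)|>\varepsilon'$.*

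*Proof.* Since $\dim z^\perp\ge2$, linear independence can be arranged at the end by a small perturbation within $z^\perp$.

**Regular initializations.** Write $\Gamma_0e_0=\xi_0(1,b)$, where $\|b\|<1$. One of the two orthonormal vectors $(e_1\pm e_d)/\sqrt2$, call it $p$, satisfies $p^\top b=\sin\vartheta$ with $|\vartheta|<\pi/4$. Call the other $p'$, and define

$$
\zeta=\frac{(\sin\vartheta,\ p)}{\cos\vartheta},\qquad m_\pm=\sin\vartheta\;p\pm\cos\vartheta\;p' .
$$

We have $\zeta^\top J\zeta=-1$ and $\zeta^\top J\Gamma_0e_0=0$. So $\Gamma_0^{-1}\zeta=(0,z)$ for a unit vector $z$. The vectors $(1,m_\pm)$ are $J$-null and $J$-orthogonal to $\zeta$. So $\Gamma_0^{-1}(1,m_\pm)$ is a positive multiple of $(1,x_\pm)$, for unit vectors $x_\pm\perp z$.

Write $\delta_\pm=\bar\delta(1\pm\chi)$, with $0<\chi\le1$. Then $p^\top Sp=p'^\top Sp'=\bar\delta$ and $p^\top Sp'=\bar\delta\chi$. By (6),

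$$
F_z(x_\pm)=\frac{p^\top Sm_\pm}{\cos\vartheta\,\sqrt{m_\pm^\top Sm_\pm}}=\sqrt{\bar\delta}\;G(\pm\chi),\qquad 
G(t)=\frac{\tan\vartheta+t}{\sqrt{1+t\sin2\vartheta}} .
$$

The denominators are positive because $|\sin2\vartheta|<1$. Differentiating,

$$
G'(t)=\tfrac12(1+t\sin2\vartheta)^{-1/2}+\tfrac12\cos2\vartheta\,(1+t\sin2\vartheta)^{-3/2}.
$$

Put $R=\sqrt{1-\chi^2\sin^22\vartheta}$ and $R_0=\sqrt{1-\chi^2}$. Integration gives

$$
G(\chi)-G(-\chi)=\frac{\sqrt2\,\chi}{\sqrt{1+R}}\Big(1+\frac{\cos2\vartheta}{R}\Big),
\qquad\text{while}\qquad 
\frac{\varepsilon}{\sqrt{\bar\delta}}=\frac{\sqrt2\,\chi}{\sqrt{1+R_0}} .
$$

Now $R^2=R_0^2+\chi^2\cos^22\vartheta$, so $1+R\le(1+R_0)(1+\cos2\vartheta)$. Together with $R\le1$ and $\cos2\vartheta>0$, this gives $F_z(x_+)-F_z(x_-)\ge\varepsilon$.

**Singular initializations.** By Lemma B.1, there is a unit vector $p\perp x_0$ with $\|W_0p\|=\varepsilon$. For small $\psi\ne0$, take

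$$
z=\cos\psi\;p+\sin\psi\;x_0,\qquad x_\pm=\pm(\cos\psi\;x_0-\sin\psi\;p).
$$

Then $q(x_+)=-\psi W_0p+O(\psi^2)$. So $F_z(x_+)$ tends to $-\varepsilon$ as $\psi\downarrow0$, and to $\varepsilon$ as $\psi\uparrow0$. Meanwhile $q(x_-)\to2a_0\ne0$, so $F_z(x_-)$ has the same limit from both sides. From at least one side, the limit of $|F_z(x_+)-F_z(x_-)|$ is at least $\varepsilon$. ∎

### B.5 Proving Theorem 4.2

We may assume $\varepsilon'\ge0$. Take $z,x_1,x_2$ from Lemma B.3. For dataset $i$, the vector $x$ of Lemma B.2 is

$$
x^{(i)}=\frac{kx_i+x_{3-i}}{\|kx_i+x_{3-i}\|},
$$

which tends to $x_i$ as $k\to\infty$. Fix $k$ so large that $q(x^{(i)})\ne0$ and $|F_z(x^{(1)})-F_z(x^{(2)})|>\varepsilon'$.

The two datasets share $P$ and $\beta_*$, and $Pz=z$. By Lemma B.2, both flows converge to interpolators for large $N$, and

$$
\frac{z^\top\beta^{(i)}}{\sqrt{\|\beta_*\|}}\to F_z(x^{(i)}).
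$$

The same lemma gives $\|P\beta^{(i)}\|=O(\sqrt N)$, so $\alpha_\delta(\beta^{(i)})/\sqrt{\|\beta_*\|}\to1$. Hence $z^\top u_\delta(\beta^{(i)})\to F_z(x^{(i)})$ as well. Both inequalities follow. ∎

### B.6 Proving Corollary 4.3 and Theorem 4.4

**Lemma B.4.** *If $\varepsilon=0$, there are $\lambda\ge0$, $\bar a\in\mathbb R$ and $\bar w\in\mathbb R^d$ such that*

$$
W_0^\top W_0=\lambda I+\bar w\bar w^\top,\qquad \beta_0=\bar a\bar w,\qquad |\bar a|\ge\|\bar w\| .
$$

*Proof.* In the regular case $S=\delta I$, where $\delta=\mu+\lambda$ and $\lambda=\lambda_1$. Since $\operatorname{diag}(0,I)=e_0e_0^\top-J$, equation (6) becomes $\Theta_0^\top\Theta_0=\zeta\zeta^\top-\lambda J$, with $\zeta=\sqrt\delta\,\Gamma_0^\top e_0$. Write $\zeta=(\bar a,\bar w)$, and note that $\bar a^2-\|\bar w\|^2=\delta\ge0$.

In the singular case, Lemma B.1 gives $W_0=-a_0x_0^\top$. Take $\lambda=0$ and $(\bar a,\bar w)=\|a_0\|(1,-x_0)$. ∎

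*Proof of Corollary 4.3.* The stated condition on $\Delta$ is equivalent to $\lambda_1=\lambda_d$, that is, to $\varepsilon=0$. If it holds, (2) applies with $e=0$. If it fails, Theorem 4.2 gives two different limits for the same set of interpolators, so no regularizer exists.

By Lemma B.4, $\varepsilon=0$ forces $\beta_0$ and $W_0^\top W_0\beta_0$ to be linearly dependent. This is a polynomial condition. For $h\ge2$ it fails at $W_0=e_1e_1^\top+2e_2e_2^\top$, $a_0=e_1+e_2$, so it holds only on a set of measure zero. ∎

*Proof of Theorem 4.4.* Suppose a regularizer exists, and let $v\in\mathbb R^c$ be a unit vector. If the scalar network $(A_0v,W_0)$ had positive spread, the argument of Appendix B.5 with labels $Nv$ would give two different limits for the same set of interpolators. So its spread is zero, and Lemma B.4 gives

$$
W_0^\top W_0=\lambda_vI+\bar w_v\bar w_v^\top,\qquad \beta_0v=\bar a_v\bar w_v,\qquad |\bar a_v|\ge\|\bar w_v\| .
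$$

Here $\lambda_v$ is the least eigenvalue of $W_0^\top W_0$. Hence $\bar w_v=\pm\bar w$ for a vector $\bar w$ independent of $v$, and $\beta_0$ has rank at most one.

As $c\ge2$, some unit vector $v$ has $\beta_0v=0$. For this $v$ we get $\|\bar w\|^2\le\|\beta_0v\|=0$. Therefore $\beta_0=0$ and $W_0^\top W_0=\lambda I$.

Conversely, assume these two conditions. Put $R=X^\top(Y-X\beta)$, where $Y$ is the label matrix, and put $H=PW^\top W(I-P)$. Since $PR=0$,

$$
\tfrac{d}{dt}(P\beta)=HR,\qquad \dot H=(P\beta)R^\top .
$$

Both $P\beta$ and $H$ start at zero, so they remain zero. An interpolating limit is therefore the unique interpolator of least Frobenius norm. ∎

## C Deep Linear Networks

The rows of $\dot W_1$ lie in the row space of $X$, so $W_1z$ is constant for $z\in\ker X$.

At a fixed time, set $v_{L+1}=1$. Recursively choose unit vectors $v_{l-1}$ and numbers $t_l\ge0$ with

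$$
W_l^\top v_l=\sqrt{t_l}\;v_{l-1},\qquad l=L+1,\dots,1.
$$

Then $\beta=\big(\prod_{l=1}^{L+1}t_l\big)^{1/2}v_0$.

### C.1 Proving Theorem 5.1

**Upper bound.** Let $\Pi_l=I-v_lv_l^\top$ and $R_l=W_l^\top\Pi_lW_l\succeq0$. Then

$$
W_l^\top W_l=t_l\,v_{l-1}v_{l-1}^\top+R_l,\qquad R_{L+1}=0 .
$$

For $l\le L$,

$$
\|R_l\|=\|\Pi_lW_lW_l^\top\Pi_l\|=\|\Pi_l(R_{l+1}-\Delta_l)\Pi_l\| .
$$

By induction, $\|R_l\|\le D_l:=\sum_{j=l}^L\|\Delta_j\|$. Hence $t_l\le\|W_l\|^2\le t_l+D_l$.

Conservation also gives $\big|\|W_l\|^2-\|W_1\|^2\big|\le D-D_l$. So every $t_l$ lies within $D$ of $\|W_1\|^2$, and so does their geometric mean $\bar t$. Since $t_1\le\|W_1\|^2\le t_1+D$, we conclude that $-D\le\bar t-t_1\le2D$.

Now $\nabla\Phi(\beta)=\sqrt{\bar t}\,v_0$. For a unit vector $z\in\ker X$, the continuous function of time $f=z^\top\nabla\Phi(\beta)$ therefore satisfies

$$
\big|f^2-\|W_1z\|^2\big|=\big|(\bar t-t_1)(z^\top v_0)^2-z^\top R_1z\big|\le2D .
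$$

If $\|W_1z\|^2\le2D$, then $|f|\le2\sqrt D$ at all times. Otherwise $f$ never vanishes, so it keeps its sign, and $|f(t)-f(0)|^2\le|f(t)^2-f(0)^2|\le4D$.

In both cases $|f(t)-f(0)|\le4\sqrt D$. The variational statement follows from strict convexity of $\Phi$, as in Lemma A.1.

**Lower bound.** Take all hidden widths equal to one, so that $\beta=a_1\pi w$ with $\pi=\prod_{j=2}^La_j$. For small $\eta>0$, initialize

$$
w=e_3-2\eta e_2,\qquad a_1=\eta,\qquad a_j=2\eta\quad(j\ge2).
$$

Then $1\le D\le1+6\eta^2$. At all times $\|w\|^2=a_1^2+1+3\eta^2$, and $a_j=\sqrt{a_1^2+3\eta^2}$ for $j\ge2$. In particular, $\pi$ is bounded away from zero.

First train on the single sample $(e_i,N)$, where $i\in\{1,2\}$ and $N>0$. We have $\dot a_1=\pi w_i(N-\beta_i)$ and $\dot w_i=\pi a_1(N-\beta_i)$. So $a_1+w_i$ keeps its sign, which is positive for $i=1$ and negative for $i=2$.

Also $a_1^2-w_i^2$ is a nonzero constant. Hence $\|\nabla_\theta\beta_i\|^2\ge\pi^2(a_1^2+w_i^2)$ is bounded away from zero, and $\beta_i\to N$. Choose a time at which $|\beta_i-N|<N$. At that time $a_1w_i>0$, so $a_1$ has the sign of $a_1+w_i$.

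Now train on $k$ copies of $(e_i,N)$ and one copy of $(e_{3-i},N)$, with time rescaled by $k$. For large $k$, continuous dependence shows that at the chosen time $a_1$ has the same sign as before, and the loss is below that of the zero predictor.

From then on $\beta$ stays bounded away from zero. Since $\|\beta\|$ is a continuous function of $a_1$ vanishing at $0$, so does $a_1$. Thus $-\dot{\mathcal L}\ge\|\dot w\|^2\ge c_1\mathcal L$ for some $c_1>0$. The flow has finite length and converges to an interpolator.

Throughout, $w_3=1$. At the limit,

$$
e_3^\top\nabla\Phi(\beta)=\operatorname{sgn}(a_1)\,\frac{\|\beta\|^{1/(L+1)}}{\|w\|}.
$$

As $N\to\infty$, this tends to $1$ for $i=1$ and to $-1$ for $i=2$. One of these two values differs from $e_3^\top\nabla\Phi(\beta_0)$ by at least $1$. Letting $\eta\to0$ completes the proof. ∎

### C.2 Proving Theorem 5.2

Put $\kappa_{L+1}=0$. We show by downward induction that the vectors $v_l$ can be chosen so that

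$$
W_l^\top W_l=\kappa_lI+\|a\|^2v_{l-1}v_{l-1}^\top,\qquad t_l=\kappa_l+\|a\|^2 .
$$

This holds for $l=L+1$. If it holds for $l+1$, conservation gives $W_lW_l^\top=\kappa_lI+\|a\|^2v_lv_l^\top$. Since $d\ge2$, this forces $\kappa_l\ge0$. Write $W_l^\top=U(W_lW_l^\top)^{1/2}$ with $U$ orthogonal. Taking $v_{l-1}=Uv_l$ gives the claim for $l$.

It follows that $\|\beta\|^2=\|a\|^2\prod_{l=1}^L(\|a\|^2+\kappa_l)$. So $\omega(\|\beta\|)=\|a\|$ and $\nabla\Phi_\kappa(\beta)=\|a\|v_0$. For $z\in\ker X$,

$$
\big(z^\top\nabla\Phi_\kappa(\beta)\big)^2=\|W_1z\|^2-\kappa_1\|z\|^2
$$

is constant in time. By continuity, $P\nabla\Phi_\kappa(\beta)$ is constant.

The function $\omega$ is continuous, strictly increasing and zero at $0$, so $\Phi_\kappa$ is strictly convex and continuously differentiable. The first-order condition now identifies any interpolating limit as the unique minimizer. ∎
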